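\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Random 3-SAT Can Be Solved in \\ Polynomial Time up to Density 3.55}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized polynomial-time algorithm that, with high probability, finds a satisfying assignment of a random 3-SAT formula of any clause density at most 3.55. The previous bound for an efficient algorithm was 3.52. Our algorithm leaves some unit clauses waiting, and insures each of them by a short chain of earlier decisions that can be reversed.
\end{abstract}

\section{Introduction}

Let $F(n,cn)$ consist of $\lfloor cn\rfloor$ clauses, drawn independently and uniformly from the $8\binom n3$ proper 3-clauses on $n$ variables. Two questions about this formula were long studied together. For which densities $c$ is it a.a.s.\ (asymptotically almost surely) satisfiable? And for which can a satisfying assignment be found efficiently?

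The first question has been answered. Friedgut~\cite{Fr} proved that the transition is sharp, and Carenini~\cite{Ca} that its location converges. Achlioptas and Vorobyev~\cite{AV} then determined the $k$-SAT threshold for every $k\ge3$; for $k=3$ it is $4.26678\ldots$. Their lower bound comes from counting and planting, and does not provide an efficient algorithm.

On the second question, the pure-literal rule reaches density 1.63 (Broder, Frieze and Upfal~\cite{BFU}), and satisfying a shortest clause reaches 3.003 (Frieze and Suen~\cite{FS}). Setting two variables at once gives 3.145 (Achlioptas~\cite{Ac}), and optimizing such rules gives 3.26 (Achlioptas and Sorkin~\cite{AS}). Kaporis, Kirousis and Lalas~\cite{KKL02} obtained 3.42 by selecting literals of largest degree. By using the degrees of both literals of a variable, Hajiaghayi and Sorkin~\cite{HS} and, independently, Kaporis, Kirousis and Lalas~\cite{KKL06} reached 3.52 in 2003. We know of no larger explicit density at which a polynomial-time algorithm has been proved to succeed.

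\section{Result, significance, and open problems}

\begin{theorem}\label{main}
There is a randomized polynomial-time algorithm that, for every constant $c\le 3.55$, a.a.s.\ finds a satisfying assignment of $F(n,cn)$.
\end{theorem}

Satisfiability at these densities already follows from~\cite{AV}. What Theorem~\ref{main} improves is the algorithmic content of the theorem of~\cite{HS,KKL06}.

The gain is modest, but it does not come from a better selection rule. The algorithms of~\cite{HS,KKL06} satisfy every unit clause at once, so they need each unit clause to produce fewer than one new one on average. We drop this requirement. A unit clause may wait, provided that one of its false literals can be made true by flipping at most four variables. Only the clauses without such a guarantee have to form a subcritical process. This allows a simple selection rule, which looks only at the initial degrees.

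The analysis reduces to differential inequalities, which we bound by explicit functions. The numerical part consists of a few Poisson sums, one quadrature, and two tables. Each row of the tables can be checked from the preceding row with a calculator, and all discretization errors are accounted for. The arithmetic has not been machine-verified.

Several ingredients are borrowed. Selection by a pair of degrees is from~\cite{HS,KKL06}, and the differential equation method is Wormald's~\cite{Wo}. Earlier decisions are reversed, in other ways, by Frieze and Suen~\cite{FS} and by Coja-Oghlan~\cite{CO}. Recording the reason for a forced move is standard in SAT solvers~\cite{MS}. A supercritical queue of unit clauses was analyzed for MAX 2-SAT, where violated clauses need no repair, in~\cite{CGHS}. We handle short cycles by a switching argument of the kind used in~\cite{MWW}.

It would be natural to combine postponement with a rule that uses current degrees. The difficulty is that a flip revives clauses which such a rule has already discounted. Most of the gap between 3.55 and the threshold remains open.

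\section{Algorithm}

By adding random clauses we may assume that there are $M=\lfloor 3.55n\rfloor$ of them. Put $\lambda=5.325$ and $p_i=e^{-\lambda}\lambda^i/i!$. A literal with $i$ occurrences, whose complement has $j$, is a \emph{candidate} if $(i,j)$ lies in
\[
C=\{(i,j): i\ge 8,\ j\le i-4\}\cup\{(7,j): j\le2\}.
\]

We regard the formula as a matching between the occurrences of literals and the $L_0=3M$ \emph{places} in clauses. The algorithm exposes this matching one pair at a time, and $L$ denotes the number of pairs still unexposed. Whenever a literal becomes false, its unexposed occurrences join a \emph{backlog}. To \emph{strike} an occurrence is to take it from the backlog and expose its place, which counts as struck from then on. A \emph{unit clause} is one with two struck places and one unexposed place, even if the unexposed literal happens to be true. To \emph{serve} it is to expose that place.

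When a variable is set, it is either \emph{locked} or given a \emph{rank} in $\{0,1,2,3\}$. A variable of rank $k\ge1$ has a \emph{parent} of rank $k-1$. The \emph{chain} of a ranked variable consists of the variable and its ancestors. Its \emph{weight} is the number of unexposed occurrences of its true literal just after it is set. A ranked variable may be locked later. It may instead be \emph{flipped}, at most once, after which it may \emph{expire}.

The occurrences falsified when a ranked variable is first set have the rank of that variable, for as long as no member of its chain is locked or expired. All other falsified occurrences have rank $\infty$.

A unit clause is \emph{postponed}, \emph{overdue} or \emph{urgent}. A postponed clause has a finite rank and a variable called its \emph{guarantor}. It becomes overdue when a member of the guarantor's chain expires. A postponed or overdue clause becomes urgent when a member of that chain is locked. Overdue and urgent clauses have rank~$\infty$.

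Finally, a cycle in the variable--clause incidence graph is \emph{short} if its length is at most $g=\lfloor\log\log n\rfloor$.

{\small
\begin{tabbing}
123\=123\=123\=123\=\kill
{\bf Algorithm B}\\
1\> Fail if two short cycles meet. Orient each short cycle, expose its edges, set each of its variables\\
\> to satisfy the next clause, and lock these variables. Ignore these clauses from now on.\\
2\> {\bf repeat} the first of the following steps that applies, until none does:\\
3\>\> {\bf Strike} an occurrence from the backlog.\\
\>\>\> If this creates a unit clause, take its struck occurrence of smaller rank (the older in a tie).\\
\>\>\>\> If that rank is finite, postpone the clause with that rank, and with that variable as guarantor.\\
\>\>\>\> Otherwise the clause is urgent.\\
\>\>\> If the clause hit was urgent, fail.\\
\>\>\> If it was postponed or overdue, flip all unflipped variables in its guarantor's chain.\\
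4\>\> {\bf Serve} an urgent clause, else an overdue one, else a uniformly random postponed clause\\
\>\> of largest rank. Let $k$ be its rank and $\ell$ the literal exposed.\\
\>\>\> If $\ell$ is unset and $k\le2$, set $\ell$ True, with rank $k+1$ and the guarantor as parent.\\
\>\>\> Otherwise set $\ell$ True if it is unset, and lock its variable.\\
\>\>\> Each flipped variable expires, independently, with probability $\min\{1,\text{weight}/L\}$.\\
5\>\> {\bf Free move:} set a uniformly random unset candidate True, with rank 0. If there is none,\\
\>\> use instead the literal of a uniformly random occurrence of the unset variables.
\end{tabbing}}

Variables with no occurrences are set arbitrarily. The running time is polynomial, since every step exposes a pair or sets a variable. Expiry is there only for the analysis: it makes a chain become unusable at the same rate whether or not it has been flipped.

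\begin{lemma}\label{correct}
If Algorithm B does not fail, its output satisfies the formula.
\end{lemma}

\begin{proof}
The backlog is empty whenever a clause is served, so $\ell$ is never false. A locked variable is never flipped, and a flipped variable never changes again.

Consider a clause not treated in line 1. If it ends with an unexposed place, the literal there is true. If all three places were struck, its guarantor was flipped and satisfies it. Otherwise it was served, and $\ell$ satisfies it unless the variable of $\ell$ was later flipped. In that case the variable was not locked, so its parent is the guarantor of this clause. The parent has then been flipped as well, and satisfies the clause.
\end{proof}

\section{Analysis}

We use the following standard facts, which hold a.a.s. There are $np_ip_j+o(n)$ variables with $i$ positive and $j$ negative occurrences. All degrees are at most $\log n$. The short cycles are disjoint and have $n^{o(1)}$ vertices in all. For each fixed $r$, the $r$th powers of the sizes of the balls of radius 10 in the incidence graph sum to $O(n)$.

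\paragraph{Exposures.}
Condition on the degrees, the short cycles, and the history of the algorithm. The rest of the matching is uniform among the completions that create no further short cycle. Suppose $L=\Omega(n)$, and fix an unexposed occurrence $o$ and an unexposed place $s$. Given a completion that matches $o$ to $s$, exchange the partners of $s$ and another unexposed place $s'$. The result is again a valid completion unless $s'$ is within distance $g+2$ of $o$, which excludes $n^{o(1)}$ choices. This operation is injective, so $o$ is matched to $s$ with probability at most $(1+o(1))/L$. Every exposure is therefore asymptotically uniform.

The effects of a lock, a flip or an expiry are confined to a ball of radius 10. Hence, while $L=\Omega(n)$, the changes caused by a strike or a serve have bounded conditional moments of any fixed order.

\paragraph{Parameters.}
We use two clocks. Let $1-x$ be the product of $1-1/L$ over all strikes so far, and let $1-u$ be the same product over all serves. Apart from the pairs exposed in line 1,
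\[
L=L_0(1-x)(1-u).
\]
Define $N$, $H_k$, $\pi_k$ and $\omega^*$ as follows, for $-1\le k\le3$.
\begin{itemize}
\item The sum of $ij$ over the unset variables, $(i,j)$ being their degrees, is $\lambda^2n(1-u)^2N$.
\item There are $L_0(1-x)^2H_k$ clauses with exactly one struck place, whose occurrence has rank greater than $k$.
\item There are $L_0(1-x)\pi_k$ unit clauses of rank greater than $k$. We write $\pi=\pi_{-1}$.
\item The total weight of the guarantor's chain, summed over postponed and overdue clauses, is~$\omega^*L$.
\end{itemize}
Fix a small constant $\eta>0$. We stop the analysis if one of the conditions
\begin{equation}\label{sub}
x,u\le0.9,\qquad \omega^*\le\tfrac12,\qquad 2\lambda NH_3\le(1-\omega^*)^2-\eta
\end{equation}
is violated. A \emph{task} is an occurrence in the backlog or a unit clause of rank $\infty$.

\begin{lemma}\label{rounds}
A.a.s., as long as \eqref{sub} holds, there are $o(n)$ tasks and the algorithm does not fail.
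\end{lemma}

\begin{proof}
Up to errors $o(1)$, the expected numbers of new tasks are as follows. A strike adds at most $\omega^*$ occurrences to the backlog and creates at most $A=2H_3(1-x)/(1-u)$ urgent clauses. A serve adds $B=\lambda N(1-u)/(1-x)$ occurrences to the backlog and gives rank $\infty$ to at most $\omega^*$ postponed clauses.

Cut the run into \emph{rounds} at the moments when there are no tasks. There are $O(n)$ rounds. By \eqref{sub}, at the start of a round we can choose $\alpha$, bounded away from $0$ and $\infty$, such that $A<\alpha(1-\omega^*)$ and $\alpha B<1-\omega^*$, both by a constant margin. Give each backlog occurrence the value $\alpha$ and each clause of rank $\infty$ the value 1. During the first $\sqrt n$ steps of the round the parameters change by $o(1)$, so the total value has drift at most $-\eta'$ for a constant $\eta'>0$.

Let $Z_0$ be the number of tasks after the opening move, and $Z$ the number created up to the end of those steps. The negative drift, the moment bounds and Burkholder's inequality give $\E Z^8=O((1+Z_0)^8)$ conditionally on the past. The eighth moments of the $Z_0$ sum to $O(n)$. So a.a.s.\ every round has $Z<\sqrt n$ and ends within those steps. The round opened by line 1 has $Z_0=n^{o(1)}$ and fails with probability $o(1)$.

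In any other round, consider the last moment at which there was no backlog and no urgent clause. After $t$ more steps, all backlog occurrences and urgent clauses are joined to one another by exposed paths of length $O(t)$. A failure exposes a new edge between two of them, and so closes a cycle of length $O(t)$. This forces $t=\Omega(g)$. Each step fails with probability $O(1/n)$ times the number of tasks. The round therefore fails with probability at most
\[
O(1/n)\,\E\bigl[Z^2\,\mathbf 1\{Z=\Omega(g)\}\bigr]=O\bigl(\E Z^3/(gn)\bigr).
\]
The sum over all rounds is $O(1/g)=o(1)$.
\end{proof}

We now apply the differential equation method~\cite{Wo} in its compactness form. Consider the numbers of unset variables of each degree pair, of clauses of each kind (classified also by the ranks and weights in their chains), and of steps of each kind. Divide them by $n$, and measure time in steps divided by $n$. By the moment bounds, the martingale parts vanish, the processes are tight, and large degrees and weights contribute uniformly little. Every subsequential limit is thus Lipschitz and satisfies, almost everywhere, the equations given by the expected one-step changes. By Lemma~\ref{rounds}, the backlog and $\pi_3$ vanish in the limit.

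By Lemmas~\ref{correct} and~\ref{rounds}, Theorem~\ref{main} follows once we show that \emph{every such limit satisfies \eqref{sub} strictly}, for a sufficiently small absolute constant $\eta$.

\section{Differential equations}

\paragraph{Variables.}
Serves hit each unexposed occurrence at rate $du/(1-u)$. The density of unset $(i,j)$-variables is therefore
\begin{equation}\label{deg}
p_ip_j\,\bigl(\zeta(1-u)\bigr)^{i+j}\,\bigl(1-y\,\mathbf 1\{(i,j)\in C\text{ or }(j,i)\in C\}\bigr).
\end{equation}
Here $y$ increases from 0 as candidates are selected. The factor $\zeta$ accounts for the other free moves; it is nonincreasing, and equals 1 while $y<1$. With $p_{-1}=0$, put
\[
K(u)=\sum_{C}p_{i-1}p_{j-1}(1-u)^{i+j-2},\qquad a(u)=\sum_C p_ip_{j-1}(1-u)^{i+j-1}.
\]
Then
\begin{equation}\label{N}
N\le e^{-2\lambda u}-2yK(u).
\end{equation}

\paragraph{Weights.}
Define
\[
w_0(u)=\frac{9.52-2.4\min\{u,0.14\}}{1-u},\qquad d(u)=\lambda\max\Bigl\{1,\frac{0.92}{1-u}\Bigr\},\qquad w_k=w_0+kd .
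\]

\begin{lemma}\label{weights}
The mean total weight of a chain is at most $(1-u)w_k(u)$ among the rank-$k$ occurrences in clauses with one struck place. The same holds among the postponed clauses of rank $k$.
\end{lemma}

\begin{proof}
A chain of total weight $w$ becomes unusable at rate $w\,du/(1-u)$. Every other transition of these occurrences and clauses is blind to weights. Given its time of birth, the degrees of a new variable are independent of the chain of its parent. By induction on $k$, the weights in a chain thus follow a mixture of product laws. Each factor is the law of the weight $w$ of a variable set at some time $u'\le u$, counted once for each of its false occurrences, and reweighted by $((1-u)/(1-u'))^w$. The mean of a factor is nonincreasing in $u$. We bound it for each way of setting a variable.

For a selected candidate, weight $i$ has probability proportional to
\[
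p_i(1-u)^i\sum_{j:(i,j)\in C}p_{j-1}(1-u')^{j-1}.
\]
The range of $j$ is an initial segment that grows with $i$, so replacing $u'$ by 0 can only increase the mean. For $u'=0$, direct summation shows that the mean is at most $9.496-2.4u$ at $u=0,0.01,\dots,0.14$. (At $u=0$, $0.06$ and $0.12$ it is about $9.494$, $9.345$ and $9.201$.) By monotonicity it is at most $(1-u)w_0(u)$ for all $u$.

Next take a literal with degrees $(i,j)$ set by a serve, so that its weight is $i-1$. By \eqref{deg}, the law of $(i-1,j-1)$ is a product $P$ of Poisson laws with means $\mu=\lambda\zeta(1-u)$ and $\mu'=\lambda\zeta(1-u')$, reweighted by $1-y\mathbf 1_E$. Here $E$ is the event that the literal or its complement is a candidate, and $y,\zeta$ are taken at time $u'$. We have
\[
\frac{\partial P(E)}{\partial\mu}=P(5,0)+P(5,1)+P(6,2)-P(1,6)+\sum_{b\ge3}\bigl(P(b+3,b)-P(b,b+4)\bigr).
\]
Suppose $\rho=\mu/\mu'\ge0.92$. Then $P(b+3,b)/P(b,b+4)=\rho^3(b+4)/\mu'>1$ for $b\ge3$, and $P(5,1)P(6,2)/P(1,6)^2=3\rho^9>1$. So the derivative is positive. Thus $i$ is positively correlated with $E$ under $P$, and the reweighted mean of $i-1$ is at most $\mu$. Apply this at time $\max\{u',\min\{u,0.08\}\}$ and use monotonicity: the mean at time $u$ is at most $(1-u)d(u)$.

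A free move of the second kind gives the same law for $(i,j)$, with weight $i$. Its mean is at most $\lambda+1<(1-u)w_0(u)$. Summing over the members of a chain proves the lemma.
\end{proof}

It follows that
\begin{equation}\label{omega}
\omega^*\le\omega:=\sum_{k=0}^3w_k(\pi_{k-1}-\pi_k)=w_0\pi+dQ,\qquad\text{where } Q=\pi_0+\pi_1+\pi_2 .
\end{equation}

\paragraph{Clauses.}
Places are struck at rate $dx/(1-x)$, so $H_{-1}=x$. Strikes increase $\pi$ by $2x\,dx$, and serves decrease it by $du$. (The loss of unit clauses to strikes is absorbed by the factor $1-x$ in the definition of $\pi$.) Hence
\begin{equation}\label{pi}
\pi=x^2-u .
\end{equation}
A strike advances $x$ by $1/(L_0(1-u))$, and a serve advances $u$ by $1/(L_0(1-x))$. So serves contribute $\lambda N\,du$ to $dx$, selected candidates contribute $a\,dy$, and flips contribute at most $\omega\,dx$. There are no free moves while $\pi>0$. From now on we take $u$ as the independent variable, and primes denote derivatives in $u$. We obtain
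\begin{equation}\label{x}
x'\le\frac{\lambda N}{1-\omega}\ \text{ where }\pi>0,\qquad\quad ay'=x'-\lambda N\ \text{ where }\pi=0\text{ and }y<1 .
\end{equation}

Let $\tau_k$ be the fraction of serves spent on clauses of rank greater than $k$. Then $1=\tau_{-1}\ge\tau_0\ge\dots\ge\tau_3$, and $\tau_k=1$ where $\pi_k>0$. Let $r_k$ be the part of $x'$ due to occurrences that have rank greater than $k$ when struck. For $0\le k\le3$ these come from flips and from serves of rank greater than $k-1$. Together with Lemma~\ref{weights}, this gives
\begin{align}
r_k&\le\lambda N\Bigl(\tau_{k-1}+\frac{\omega}{1-\omega}\Bigr),\label{r}\\
r_k\le H_k'&\le r_k+\sum_{l=0}^kw_l(H_{l-1}-H_l),\label{H}\\
\pi_k'&\le 2H_kr_k+(\omega-w_1\pi_k)-\tau_k .\label{pik}
\end{align}
The sum in \eqref{H} bounds the rate at which chains become unusable. In \eqref{pik}, the first term counts new unit clauses whose two struck occurrences both have rank greater than $k$. The second term bounds $\sum_{l\le k}w_l(\pi_{l-1}-\pi_l)$, and so accounts for clauses of rank at most $k$ that become urgent or overdue.

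\section{Bounding the solution}

\subsection{The unset variables}

Write $K(u)=K(0)\,\E(1-u)^{D}$. Summing the series gives $K(0)\ge0.12226$, and shows that $D$ has mean at most $12.13$, variance at least $8.1$, and third central moment at most $13$. Put $v=-\ln(1-u)$. The inequality $e^s\ge1+s+s^2/2+s^3/6$ yields, for $u\le0.18$,
\begin{equation}\label{K}
e^{2\lambda u}\frac{K(u)}{K(0)}\ \ge\ e^{10.65u-12.13v}(1+4.05v^2-2.2v^3)\ \ge\ 1-1.48u-1.1u^2 .
\end{equation}
For the last step, the logarithm of the middle expression is at least $-1.48u-2.015u^2-2.2u^3-12.5u^4$, while that of the right side is at most $-1.48u-2.195u^2-2.7u^3-4.2u^4$.

Similarly $a(0)\le0.068575$, and the exponent in $a$ is at least 7, with mean $12.716\ldots$ and variance below $7.6$. For $u\le0.0256$, Taylor's theorem and \eqref{K} now give
\[
a(u)\le\bar a(u):=0.068575\,e^{-12.71u},\qquad 2K(u)\ge0.2445\,e^{-12.19u}.
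\]
On this range put $t=\sqrt u$, and define $Y$ and $\nu$ by $Y(0)=0$ and
\begin{equation}\label{Y}
\nu=\lambda\bigl(e^{-10.65u}-0.2445\,e^{-12.19u}\,Y\bigr),\qquad \bar a\,\frac{dY}{dt}=1-2t\nu .
\end{equation}
This equation is linear. With $b(u)=\frac{0.2445\lambda}{0.068575}\cdot\frac{e^{0.52u}-1}{0.52}$, its solution is
\[
Y(t)=e^{b(t^2)}\int_0^te^{-b(s^2)}\,\frac{1-10.65\,s\,e^{-10.65s^2}}{\bar a(s^2)}\,ds .
\]
Integrating the power series gives the values in Table~\ref{t1}. At $t=0.16$ we have $Y>0.9803$ and $2t\nu<0.999$. On $[0,0.16]$ the function $2t\nu$ has positive derivative wherever it equals 1, so it is below 1 throughout, and $Y$ is increasing.

As long as $\pi=0$, comparing \eqref{N} and \eqref{x} with \eqref{Y} gives $y\ge Y$ and $\lambda N\le\nu$. Then $2\lambda Nx<1$, so by \eqref{pi} and \eqref{x} the function $\pi$ cannot leave 0. Thus $\pi=0$ on all of $[0,0.0256]$, and \eqref{sub} holds strictly there.

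Afterwards $y\ge0.9803$. By \eqref{N} and \eqref{K},
\begin{equation}\label{nu}
\lambda N\le\nu:=e^{-10.65u}\,(4.0486+1.89u+1.41u^2)\qquad(0.0256\le u\le0.18).
\end{equation}
This function is log-convex. On each of the two ranges, $\nu e^{10u}$ is decreasing.

\subsection{The tables}

We define three functions $\bar\omega$, $z$ and $\bar x$. For $u<0.0256$ put $\bar\omega=0$, $z=\nu$ and $\bar x=\sqrt u$. On $[0.0256,0.14]$ let $\bar\omega$ and $z$ interpolate Table~\ref{t2} linearly, and put $\bar x=0.16+\int_{0.0256}^uz$. The columns $\Gamma$ and $\bar Q$ are interpolated linearly too. The entries for $Y$ and $\bar x$ are rounded, and the last column of Table~\ref{t2} is an upper bound. All other entries are exact by definition.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|rrrrrrrr}
$\sqrt u$&0&.04&.06&.08&.10&.12&.14&.16\\\hline
$Y$&0&.4729&.6395&.7682&.8636&.9292&.9675&.9804\\
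$f_0$&0&3177&4207&4908&5316&5469&5404&5160\\
$f_1$&0&703&1434&2256&3056&3743&4251&4542\\
$f_2$&0&29&126&335&674&1127&1646&2158\\
$f_3$&0&0&2&14&53&143&307&554
\end{tabular}
\caption{The range $u\le0.0256$. The $f_l$ are in units of $10^{-5}$.}\label{t1}
\end{table}

\begin{table}[ht]
\centering\small
\begin{tabular}{l|ccc|rrrr|rr|l}
$u$&$\bar\omega$&$z$&$\bar x$&$f_0$&$f_1$&$f_2$&$f_3$&$\Gamma$&$\bar Q$&$G_3\le$\\\hline
.0256&.0003&3.1250&.160000&5160&4542&2158&554&0&0&$-.77$\\
.030&.0012&2.9871&.173447&4943&4612&2465&760&0&0&$-.65$\\
.035&.0038&2.8465&.188031&4706&4576&2720&993&0&0&$-.59$\\
.040&.0080&2.7169&.201939&4480&4450&2880&1207&0&0&$-.54$\\
.045&.0134&2.5964&.215222&4264&4258&2952&1386&0&0&$-.48$\\
.050&.0196&2.4834&.227922&4057&4021&2947&1519&0&0&$-.43$\\
.055&.0265&2.3771&.240073&3860&3755&2879&1603&0&0&$-.37$\\
.060&.0343&2.2777&.251710&3671&3478&2760&1637&.017&8&$-.32$\\
.065&.0428&2.1841&.262865&3491&3220&2600&1621&.042&27&$-.26$\\
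.070&.0519&2.0959&.273565&3319&2981&2413&1565&.063&55&$-.21$\\
.075&.0613&2.0122&.283835&3155&2759&2211&1478&.080&89&$-.17$\\
.080&.0706&1.9318&.293695&2998&2553&2004&1370&.093&127&$-.13$\\
.085&.0799&1.8548&.303161&2848&2361&1804&1248&.117&173&$-.096$\\
.090&.0893&1.7812&.312251&2705&2183&1623&1118&.140&227&$-.065$\\
.095&.0981&1.7097&.320979&2569&2018&1460&987&.154&283&$-.040$\\
.100&.1062&1.6399&.329353&2439&1864&1312&863&.164&340&$-.022$\\
.105&.1135&1.5717&.337382&2315&1721&1179&754&.169&397&$-.009$\\
.110&.1196&1.5044&.345072&2197&1589&1059&658&.158&452&$-.004$\\
.115&.1241&1.4374&.352426&2084&1466&950&574&.131&498&$-.005$\\
.120&.1262&1.3697&.359444&1977&1352&852&500&.083&527&$-.013$\\
.125&.1253&1.3007&.366120&1875&1246&763&435&.033&529&$-.031$\\
.130&.1211&1.2305&.372448&1778&1148&683&378&0&506&$-.057$\\
.135&.1143&1.1608&.378426&1685&1057&611&328&0&471&$-.089$\\
.140&.1055&1.0927&.384060&1597&973&547&285&0&439&$-.126$
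\end{tabular}
\caption{The range $0.0256\le u\le0.14$. The $f_l$ and $\bar Q$ are in units of $10^{-5}$.}\label{t2}
\end{table}

Call the tabulated values of $u$ \emph{knots}. Superscripts $-$ and $+$ refer to two consecutive knots, and $h=u^+-u^-$. Substitution verifies the following three properties.

\begin{itemize}
\item[(A)] At every knot of Table~\ref{t2},
\[
z(1-\bar\omega)\ge\nu,\qquad \bar\omega\ge w_0\,(\bar x^2-u+0.00003)+d\,\bar Q .
\]

\item[(B)] In Table~\ref{t2} we have $f_l^+\ge(1-w_l^+h)f_l^-$. Put
\[
G_k^+=2z^+\Bigl(\bar x^+-\sum_{l\le k}(1-w_l^+h)f_l^-\Bigr)+\bar\omega^+-0.997 ,
\]
where at the first knot the sum is $\sum_{l\le k}f_l$. At every knot, $G_3\le-0.004$ and $\Gamma\ge\sum_{k=0}^2\max\{G_k,0\}$. On each interval, the slope of $\bar Q$ is at least the value of $\Gamma-15\bar Q$ at both ends.

\item[(C)] Let $\beta=\bar a(u^+)(Y^+-Y^-)$ in Table~\ref{t1}, and $\beta=0$ in Table~\ref{t2}. Starting from $T_{-1}=h$, define for $k=0,1,2$
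\begin{align*}
\bar H_k&=\bar x^+-\sum_{l\le k}f_l^+,\qquad R_k=\bar x^+-\bar x^--\beta-\nu^+(h-T_{k-1}),\\
T_k&=\min\bigl\{h,\ R_k(2\bar H_k-R_k)+\tfrac h2(\bar\omega^-+\bar\omega^+)\bigr\},
\end{align*}
except that $T_k=h$ if $G_k>0$ at some knot before $u^+$. Then $R_k\le\bar H_k$, and
\[
f_0^+\le e^{-w_0^+h}f_0^-+\beta,\qquad
f_l^+\le e^{-w_l^+h}\bigl(f_l^-+e^{10h}\nu^+(T_{l-2}-T_{l-1})\bigr)\quad(l=1,2,3).
\]
\end{itemize}

\begin{lemma}\label{table}
For $0.0256\le u\le0.14$ we have $x\le\bar x$ and $\omega<\bar\omega$, and \eqref{sub} holds strictly.
\end{lemma}

\begin{proof}
At $u=0.0256$ we have $\omega=0<\bar\omega$. By continuity, it suffices to assume $\omega\le\bar\omega$ up to some time and to derive the assertions up to that time. Along the way we prove, by induction over the knots of both tables, that at each knot
\begin{equation}\label{ind}
H_k\le\bar x-\sum_{l\le k}f_l\qquad(0\le k\le3).
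\end{equation}

\emph{The strike clock.} Between knots of Table~\ref{t2} the function $\nu/(1-\bar\omega)$ is convex, so by (A) it is at most $z$. Also $\bar x^2\ge u$. Indeed, $2\bar xz-1$ is concave on each interval and nonnegative at the knots up to $0.115$, and after that $\bar x^2-u>0.007$. So $x=\sqrt u\le\bar x$ where $\pi=0$, and $x'\le z$ elsewhere. Hence $x\le\bar x$. On the range of either table, \eqref{r} gives
\begin{equation}\label{r2}
r_k\le z-\nu(1-\tau_{k-1}).
\end{equation}

\emph{Between knots.} Assume \eqref{ind} at $u^-$. Put $\phi_0=\bar x-H_0$ and $\phi_l=H_{l-1}-H_l$ for $l\ge1$; all are nonnegative. By \eqref{H} and \eqref{r2},
\[
\Bigl(\sum_{l\le k}\phi_l\Bigr)'\ge\sum_{l\le k}(s_l-w_l^+\phi_l),\qquad\text{where } s_0=\bar x'-z,\quad s_l=\nu(\tau_{l-2}-\tau_{l-1})\ \ (l\ge1).
\]
Since $w_l^+$ increases with $l$, the right side is nondecreasing in each earlier partial sum of the $\phi_l$. Induction on $k$ therefore gives
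\begin{equation}\label{duh}
\bar x-H_k\ge\sum_{l\le k}\Bigl(f_l^-e^{-w_l^+(u-u^-)}+\int_{u^-}^us_l(\xi)\,e^{-w_l^+(u-\xi)}\,d\xi\Bigr).
\end{equation}
The $s_l$ are nonnegative, so $H_k\le\hat H_k:=\bar x-\sum_{l\le k}f_l^-(1-w_l^+(u-u^-))$.

In Table~\ref{t2} we have $h\le0.005$, $|z'|\le32$, $z\le3.125$ and $0\le\hat H_k'\le5$. So the second derivative $2z'(z+2\hat H_k')$ of $2z\hat H_k$ is at most 900 in absolute value, and $2z\hat H_k$ exceeds its chord by less than $0.003$. By (B), with $G_k$ interpolated linearly,
\begin{equation}\label{G}
2zH_k+\bar\omega-1\le G_k .
\end{equation}
For $k=3$ this gives $2\lambda NH_3\le(1-\bar\omega)(1-\bar\omega-0.004)$, so \eqref{sub} holds strictly.

Since $w_1\ge15$ on this range, \eqref{pik} and \eqref{G} give $\pi_k'\le G_k-15\pi_k$ where $\pi_k>0$. Thus $\pi_k=0$ until $G_k$ first becomes positive, and $Q'\le\Gamma-15Q$. By (B), $Q\le\bar Q$.

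\emph{The bound on $\omega$.} On each interval, $(\bar x^2-u)''=2z^2+2\bar xz'\ge-9$. So $\pi$ exceeds the chord of $\bar x^2-u$ by at most $2.82\cdot10^{-5}$. The functions $w_0$ and $d$ are convex, so they lie below their chords. A product of two linear functions lies below its chord if both increase, and in any case exceeds it by at most a quarter of the absolute product of their increments. For the two products in \eqref{omega} these excesses total less than $1.3\cdot10^{-5}$. That is less than $w_0\cdot(3-2.82)\cdot10^{-5}$, so (A) gives $\omega<\bar\omega$.

\emph{The next knot.} We prove \eqref{ind} at $u^+$ by induction on $k$, together with $\int\tau_k\le T_k$ for $k\le2$. Integrals are over $[u^-,u^+]$. Take $u=u^+$ in \eqref{duh}. In Table~\ref{t1} we have $s_0=\bar aY'$, and $\bar a(\xi)e^{w_0^+\xi}$ is decreasing, so the integral for $l=0$ is at least $\beta$. For $l\ge1$, the monotonicity of $\nu e^{10u}$ shows that the integral is at least
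\[
e^{-w_l^+h}e^{10h}\nu^+\int(\tau_{l-2}-\tau_{l-1}).
\]
The sum of these bounds over $l\le k$ is decreasing in each of $\int\tau_0,\dots,\int\tau_{k-1}$. We may therefore replace these integrals by $T_0,\dots,T_{k-1}$, and (C) gives $H_k(u^+)\le\bar H_k$.

It remains to bound $\int\tau_k$, and we may suppose $T_k<h$. Then $\pi_k(u^-)=0$. Put $R=\int r_k$. By \eqref{r2} and (C), $R\le R_k\le\bar H_k$. By \eqref{H}, $H_k(u)\le\bar H_k-\int_u^{u^+}r_k$. Hence
\[
\int2H_kr_k\le R(2\bar H_k-R)\le R_k(2\bar H_k-R_k).
\]
Integrating \eqref{pik} now gives $\int\tau_k\le T_k$.
\end{proof}

\subsection{The end of the run}

We claim that, for the rest of the run after $u=0.14$,
\begin{equation}\label{tail}
u<0.44\qquad\text{and}\qquad 2\lambda Nx<(1-\omega)^2-0.01 .
\end{equation}
By Lemma~\ref{table}, this holds at $u=0.14$. As long as it holds, \eqref{pi}--\eqref{pik} show that $\pi$ and all the $\pi_k$ are nonincreasing. So are $(1-u)w_0$ and $(1-u)d$. The last row of Table~\ref{t2} therefore gives
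\[
x\le\sqrt{u+0.0076},\qquad \omega\le\frac{0.0908}{1-u}\le0.163 .
\]
For $u\le0.18$, \eqref{nu} gives $2\lambda Nx\le0.76$, while $(1-\omega)^2\ge0.79$. For $u\ge0.18$, the bound $N\le e^{-2\lambda u}$ gives $2\lambda Nx\le0.68$, while $(1-\omega)^2\ge0.70$.

To bound $u$, let $L_0(1-u)\sigma$ be the number of occurrences of unset variables. By \eqref{deg}, $\sigma\le e^{-2\lambda u}$. A free move decreases $\sigma$ by at least as much as its false occurrences add to $x$. The same holds on average for serves, because $(i+j)(i+j-1)\ge2ij$. Hence $(1-\omega)\,dx\le-d\sigma$, and
\[
x\le0.3841+\frac{e^{-10.65\cdot0.14}}{0.837}<0.654,\qquad u\le x^2<0.43 .
\]
So \eqref{tail} can never cease to hold. Since $H_3\le x$, every limit satisfies \eqref{sub} strictly throughout the run. This completes the proof of Theorem~\ref{main}. \qed

\end{document}
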